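# Sharp Minimax Risk on the Fairness–Accuracy Frontier with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning one linear predictor that minimizes a weighted average of several groups' errors when the group covariance matrices are unknown. Fallah, Jordan and Ulichney determined this cost up to constant factors for two Gaussian groups in dimension $d$, with nearly spherical covariances and at least $16d^2$ observations each. We obtain the sharp constant for any number of centered Gaussian groups with arbitrary covariances. Let $m$ be the smallest sample size and $\Psi$ the Cramér–Rao bound. We construct an exactly unbiased estimator whose excess risk lies between $\Psi$ and $\Psi\,m/(m-d-4)$ at every distribution, as soon as $m\ge d+5$. No estimator beats $\Psi$ by more than a factor $1+O(d/m)$ throughout a fixed neighborhood of any distribution. Our estimator is also exactly minimax over the distributions with optimal weighted risk at most $R$, where the minimax value is $Rd/(m-d-1)$. Weighted least squares is efficient when $d/m\to0$, but can otherwise be worse by an arbitrarily large factor. Finally, we compute how the cost is divided among the groups when $d$ is proportional to $m$.

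## 1 Introduction

A lender or a hospital that scores everyone with one model has to decide how much each group's prediction error counts. Welfare weights $\lambda$ record that decision. The model $\beta_\lambda$ with the least weighted error is the planner's chosen point on the fairness–accuracy (FA) frontier. With finite data she can only approximate it, and the resulting excess error should guide both her choice of estimator and her choice of whom to sample.

Fallah, Jordan and Ulichney (2025), henceforth FJU, study this cost in linear regression with $d$ covariates and two groups, red and blue. With known covariances they find an exactly minimax estimator. With unknown covariances, their main result (the two theorems of their Section 5.2) is that weighted ordinary least squares (OLS) is minimax up to constants over a Gaussian class satisfying
$$\tfrac12\rho_g^2I\preceq\Sigma_g\preceq\tfrac32\rho_g^2I. \tag{1}$$
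The rate has a variance term, due to outcome noise, and a bias term, due to disagreement between the groups.

That result leaves three gaps. The lower bound on the bias term needs $16d^2$ observations per group. Condition (1) excludes groups whose covariates vary in very different directions. The constants are also far apart: the one in the proof of the bias lower bound is below $10^{-10}$. The result therefore cannot rank two estimators, or two sampling plans, that have the same rate.

We close these gaps, for any number of groups. Write $m$ for the smallest sample size.

Our first contribution is an estimator that rotates the groups' samples at random, adds them, runs least squares on the sum, and averages over the rotations. It is exactly unbiased for $\beta_\lambda$. At every centered Gaussian design,
$$\Psi\le\text{expected excess risk}\le\frac{m}{m-d-4}\,\Psi,$$
where $\Psi$ is an explicit sum of a variance term and a bias term (Theorem 1). The inequality involves no condition number and no unspecified constant.

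Our second contribution is two lower bounds that hold for all estimators. The first shows that $\Psi$ is the local minimax risk around every distribution, up to a factor $1+O(d/m)$ (Theorem 2). The second shows that our estimator is exactly minimax in finite samples when only the optimal weighted risk is bounded (Theorem 3). On the class of FJU, we obtain the bias rate for all sample sizes and the leading constant of the minimax risk (Corollary 1).

Third, we revisit OLS. Its upper bound holds under the tail assumptions of FJU without condition (1), and for Gaussian designs it attains $\Psi$ when $d/m\to0$ (Theorem 4). When $d$ is half of each sample size, however, it can be worse than our estimator by a factor approaching $4.5$ (Proposition 2).

Finally, we give a formula for each group's share of the cost, with error $O(\Psi/m)$ whenever $d/m$ stays away from one (Theorem 5).

### 1.1 Related work

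The FA frontier is due to Liang, Lu, Mu and Okumura (2026), and Liu and Molinari (2024) develop asymptotic inference for it. We take the estimation problem and the split into variance and bias from FJU. Their Appendix B.2 anticipates a lower bound for several groups, with constants depending on the number of groups. Our constants have no such dependence.

The other closest work is Wegel, Kovačević, Ţifrea and Yang (2025). They estimate the same target with sparse coefficients and well-conditioned covariances, and prove upper and lower bounds up to constants. They too identify an unavoidable error from estimating the covariances, so we do not claim its order $d/m$ as new in well-conditioned problems with balanced weights. Wegel, So, Park and Yang (2025) treat more general losses. Jagadeesan, Jordan and Steinhardt (2024) derive high-dimensional risk formulas for ridge regression with two objectives.

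For one group, Mourtada (2022) proves that OLS is exactly minimax. Theorem 3 extends the Gaussian case of that result to heterogeneous groups. Combining two normal samples linearly into one is the device that Scheffé (1943) and Bennett (1951) used for the Behrens–Fisher problem. We apply it to regression and then Rao–Blackwellize. Our variance expansion follows the idea of Bhattacharyya (1946). The norm comparison in Lemma A.2 was suggested by the formulas of Faraut and Korányi (1990), although we prove it directly. The local lower bound uses the weighted van Trees argument of Gill and Levit (1995). Koltchinskii and Li (2023) prove nonasymptotic local bounds of this kind for scalar functionals.

Section 2 sets up the problem. Section 3 presents the estimator and the minimax results, Section 4 treats groupwise errors, and Section 5 concludes. All proofs are in Appendix A.

## 2 Framework

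### 2.1 Linear model class

There are $K\ge2$ groups, with weights $\lambda_g>0$ that sum to one. In group $g$,
$$Y=X^\top\beta_g+\varepsilon,\qquad \mathbb E_g[\varepsilon\mid X]=0,\qquad \mathbb E_g[\varepsilon^2\mid X]=\sigma_g^2>0,\qquad \Sigma_g:=\mathbb E_g[XX^\top]\succ0.$$
We observe $n_g$ independent draws from group $g$, independently across groups, and stack them as $\mathbf X_g\in\mathbb R^{n_g\times d}$ and $\mathbf Y_g\in\mathbb R^{n_g}$. Put $m=\min_g n_g$ and $\widehat\Sigma_g=\mathbf X_g^\top\mathbf X_g/n_g$.

Let $\mathcal P$ be the class of these models in which $X\sim N(0,\Sigma_g)$ in each group. The parameters are unrestricted and the noise need not be Gaussian.

The risk of group $g$ is $\mathcal R_g(\beta)=\sigma_g^2+\|\beta-\beta_g\|_{\Sigma_g}^2$. The planner minimizes $\mathcal R_\lambda=\sum_g\lambda_g\mathcal R_g$, so her target is
$$\beta_\lambda=\Sigma_\lambda^{-1}\sum_g\lambda_g\Sigma_g\beta_g,\qquad \Sigma_\lambda=\sum_g\lambda_g\Sigma_g.$$
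For two groups satisfying the balance condition of FJU, these targets trace the FA frontier. Our results do not use that condition. The expected excess risk of an estimator is
$$\mathcal E_P(\widehat\beta)=\mathbb E\big[\mathcal R_\lambda(\widehat\beta)-\mathcal R_\lambda(\beta_\lambda)\big]=\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_\lambda}^2.$$

### 2.2 The variance and bias terms

Let $\delta_g=\beta_g-\beta_\lambda$ and $d_g=\lambda_g\operatorname{Tr}(\Sigma_\lambda^{-1}\Sigma_g)$, so that $\sum_g\lambda_g\Sigma_g\delta_g=0$ and $\sum_gd_g=d$. Define $\Psi=\mathcal V+\mathcal B$, where
$$\mathcal V=\sum_g\frac{\lambda_gd_g\sigma_g^2}{n_g},\qquad 
\mathcal B=\sum_g\frac{\lambda_gd_g\|\delta_g\|_{\Sigma_g}^2+\lambda_g^2\|\Sigma_g\delta_g\|_{\Sigma_\lambda^{-1}}^2}{n_g}.$$
We keep FJU's name "bias term" for $\mathcal B$, although an unbiased estimator pays it too.

These quantities come from the empirical score
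$$\xi=\sum_g\frac{\lambda_g}{n_g}\mathbf X_g^\top(\mathbf Y_g-\mathbf X_g\beta_\lambda)=\sum_g\lambda_g(\widehat\Sigma_g-\Sigma_g)\delta_g+\sum_g\frac{\lambda_g}{n_g}\mathbf X_g^\top\boldsymbol\varepsilon_g, \tag{2}$$
where $\boldsymbol\varepsilon_g$ is the vector of noise terms. For $P\in\mathcal P$, the Gaussian fourth-moment formula shows that $\xi$ is centered with covariance
$$\Gamma=\sum_g\frac{\lambda_g^2}{n_g}\big(\mathcal R_g(\beta_\lambda)\Sigma_g+\Sigma_g\delta_g\delta_g^\top\Sigma_g\big),\qquad\text{and}\qquad \Psi=\operatorname{Tr}(\Sigma_\lambda^{-1}\Gamma).$$
Under Gaussian noise, $\Psi$ is the Cramér–Rao bound for the excess risk.

### 2.3 Notation

We write $\|v\|_A^2=v^\top Av$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ are universal. The value of $C$ may change from line to line.

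## 3 Estimation with Unknown Covariance

### 3.1 The mixing estimator

Let the $O_g\in\mathbb R^{m\times n_g}$ be independent, uniformly distributed matrices with orthonormal rows. Form the mixed sample
$$\mathbf X^O=\sum_g\sqrt{\lambda_g}\,O_g\mathbf X_g,\qquad \mathbf Y^O=\sum_g\sqrt{\lambda_g}\,O_g\mathbf Y_g.$$
Let $\widehat\beta^O$ be the least-squares coefficient of $\mathbf Y^O$ on $\mathbf X^O$. The *mixing estimator* is its average over the rotations, with the data held fixed:
$$\widehat\beta^{\rm mix}=\mathbb E_O\big[\widehat\beta^O\big].$$
It has no tuning parameters. Pooling groups with different coefficients generally produces a misspecified regression. Adding them produces jointly Gaussian rows when the noise is Gaussian, and hence a well-specified regression whose coefficient is $\beta_\lambda$.

**Proposition 1.** *Let $m\ge d+2$ and $P\in\mathcal P$. Then $\widehat\beta^{\rm mix}$ is defined almost surely, and*
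$$\mathbb E\widehat\beta^{\rm mix}=\beta_\lambda,\qquad \mathcal E_P(\widehat\beta^{\rm mix})\le\mathcal E_P(\widehat\beta^O)=\frac{d}{m-d-1}\,\mathcal R_\lambda(\beta_\lambda).$$
*Its covariance depends on the noise only through the $\sigma_g^2$. In the Gaussian-noise submodel, it has the least covariance among unbiased estimators.*

In practice one averages $N$ independent copies of $\widehat\beta^O$. This average is still unbiased. By conditioning on the data, its excess risk is $(1-1/N)\,\mathcal E_P(\widehat\beta^{\rm mix})+\mathcal E_P(\widehat\beta^O)/N$.

### 3.2 Upper and lower bounds

One mixed sample has only $m$ rows and can discard most of the information in the data. Our main result shows that averaging over the rotations recovers it.

**Theorem 1.** *If $m\ge d+5$, then every $P\in\mathcal P$ satisfies*
$$\Psi(P)\le\mathcal E_P(\widehat\beta^{\rm mix})\le\frac{m}{m-d-4}\,\Psi(P).$$

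The proof expands the estimator in Hermite polynomials. Unbiasedness determines each term of the expansion from the previous one. The first term has variance $\Psi$, and the step from term $k$ to term $k+1$ multiplies the variance by at most $(d+2+2k)/(m+2k)$. Summing gives the stated factor.

We next show that biased estimators cannot do appreciably better near any distribution. Fix $P^0\in\mathcal P$ with parameters $(\Sigma_g^0,\beta_g^0,\sigma_g)$, and fix radii $\epsilon\in(0,\frac12]$ and $\tau_g>0$. Let $\mathcal N\subset\mathcal P$ consist of the models with Gaussian noise of the same variances and
$$(1-\epsilon)\Sigma_g^0\preceq\Sigma_g\preceq(1+\epsilon)\Sigma_g^0,\qquad \|\beta_g-\beta_g^0\|_{\Sigma_g^0}\le\tau_g.$$
Let $\mathcal N_0\subset\mathcal N$ consist of those with $\beta_g=\beta_g^0$ for every $g$. The estimators below may depend on $P^0$.

**Theorem 2.** *For all sample sizes $n_g\ge1$,*
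$$\inf_{\widehat\beta}\sup_{P\in\mathcal N}\frac{\mathcal E_P(\widehat\beta)}{\Psi(P)}\ge\Big[1+C\max_g\frac d{n_g}\Big(\frac1{\epsilon^2}+\frac{\sigma_g^2}{\tau_g^2}\Big)\Big]^{-1}.$$
*If the $\beta_g^0$ are not all equal, then also*
$$\inf_{\widehat\beta}\sup_{P\in\mathcal N_0}\frac{\mathcal E_P(\widehat\beta)}{\mathcal B(P)}\ge\Big[1+\frac{Cd}{m\epsilon^2}\Big]^{-1}.$$

Take $\tau_g=\epsilon\sigma_g$. Theorems 1 and 2 then show that the local minimax ratio tends to one whenever $d/(m\epsilon^2)\to0$. The convergence is uniform in $P^0$, in the weights and in the number of groups.

The proof places a prior on whole covariance matrices. FJU use $d$ rank-one perturbations, each with a large component along $\beta_r-\beta_b$. These add up in operator norm, which is why their argument needs $n_g\gtrsim d^2$.

The next result is exact at every sample size.

**Theorem 3.** *For $R>0$, let $\mathcal P(R)=\{P\in\mathcal P:\mathcal R_\lambda(\beta_\lambda)\le R\}$. If $m\ge d+2$, then*
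$$\inf_{\widehat\beta}\sup_{P\in\mathcal P(R)}\mathcal E_P(\widehat\beta)=\frac{Rd}{m-d-1},$$
*and $\widehat\beta^{\rm mix}$ attains the infimum. If $m\le d+1$, the minimax risk is infinite. Moreover, if $m\ge d+5$, then*
$$\frac m{m-d-1}\le\inf_{\widehat\beta}\sup_{P\in\mathcal P}\frac{\mathcal E_P(\widehat\beta)}{\Psi(P)}\le\frac m{m-d-4}.$$

Thus the factor in Theorem 1 is optimal up to three degrees of freedom. The worst cases in Theorem 3 are those in which the least-sampled group dominates $\Sigma_\lambda$. Theorem 2 shows that the estimator's optimality is not confined to such cases.

**Optimal allocation of the sampling budget.** Write $\Psi=\sum_gs_g^2/n_g$, where
$$s_g^2=\lambda_gd_g\mathcal R_g(\beta_\lambda)+\lambda_g^2\|\Sigma_g\delta_g\|_{\Sigma_\lambda^{-1}}^2.$$
Under a fixed budget, $\Psi$ is minimized by $n_g\propto s_g$.

The bounds of FJU suggest balanced sampling when heterogeneity dominates the noise. With sharp constants, this advice depends on the shape of the covariances. Take equal weights, negligible noise, $\beta_r-\beta_b=e_1$, and
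$$\Sigma_r=2\operatorname{diag}(t,1-t,\dots,1-t),\qquad \Sigma_b=2I-\Sigma_r,\qquad 0<t<1.$$
Then $s_r/s_b\to(1-t)/t$ as $d\to\infty$, so any ratio of sample sizes can be optimal. The choice $t=1/4$ satisfies (1) with $\rho_r=\rho_b=1$ and gives a ratio of three to one.

### 3.3 Nearly spherical covariances

Let $\mathcal P_{\rm Gauss}\subset\mathcal P$ be the two-group class of FJU: the noise variances are fixed, $\|\beta_g\|\le B$, and (1) holds. We take the covariates to be centered, as their lower-bound constructions do. Put $\rho_\lambda^2=\lambda_r\rho_r^2+\lambda_b\rho_b^2$ and $w_g=\lambda_g\rho_g^2/\rho_\lambda^2$.

**Corollary 1.** *(a) For all $n_r,n_b\ge1$, all fixed $\beta_r,\beta_b$ of norm at most $B$, and each group $g$,*
$$\inf_{\widehat\beta}\sup_{\substack{P\in\mathcal P_{\rm Gauss}\\ \beta_r,\beta_b\text{ known}}}\mathbb E\|\widehat\beta-\beta_\lambda\|_{\Sigma_g}^2\asymp\rho_g^2w_r^2w_b^2\,\|\beta_r-\beta_b\|^2\min\Big\{1,\frac d{n_r}+\frac d{n_b}\Big\}.$$
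*(b) Let $\bar\Psi=\max_{\mathcal P_{\rm Gauss}}\Psi$ and $\eta=\max_g\frac d{n_g}\big(1+\frac{\sigma_g^2}{B^2\rho_g^2}\big)$. If $\eta\le1/27$, then*
$$(1-C\eta^{1/3})\bar\Psi\le\inf_{\widehat\beta}\sup_{P\in\mathcal P_{\rm Gauss}}\mathcal E_P(\widehat\beta)\le(1+C\eta)\bar\Psi.$$

For $n_g\ge16d^2$, part (a) is the bias rate of FJU. It shows that their rate holds precisely when $m\gtrsim d$.

### 3.4 Comparison with OLS

The OLS estimator $\widehat\beta_\lambda$ minimizes $\sum_g\lambda_g\|\mathbf Y_g-\mathbf X_g\beta\|^2/n_g$. To analyze it we replace Gaussianity by the small-ball and sub-Gaussian assumptions of FJU: for all $g$, $u\ne0$ and $t>0$,
$$\mathbb P_g\big(|u^\top X|\le t\|u\|_{\Sigma_g}\big)\le(C_0t)^\alpha,\qquad \mathbb P_g\big(|u^\top X|\ge t\|u\|_{\Sigma_g}\big)\le2e^{-t^2/K_0^2}. \tag{3}$$
Here $\alpha\in(0,1]$ and $C_0,K_0\ge1$. Let $\Psi'=\mathbb E\|\xi\|_{\Sigma_\lambda^{-1}}^2$, which equals $\Psi$ on $\mathcal P$.

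**Theorem 4.** *Suppose (3) holds and $m\ge12\alpha^{-1}\max\{d,8\}$. There is a constant $C_1$, depending only on $(C_0,\alpha,K_0)$, such that*
$$\Psi'\le C_1\Psi,\qquad \Big|\sqrt{\mathcal E_P(\widehat\beta_\lambda)}-\sqrt{\Psi'}\Big|\le C_1\sqrt{\Psi d/m}.$$

So OLS is efficient on $\mathcal P$ when $d/m\to0$. It can be strictly worse than the mixing estimator at every positive aspect ratio.

**Proposition 2.** *Take two groups in $\mathcal P$ with $n_r=n_b=n\ge d+5$, $\Sigma_r=\Sigma_b=I$, $\|\beta_r-\beta_b\|=1$, $\lambda_r=t$ and $\sigma_r=\sigma_b=t^2$. If $n\to\infty$ and $d/n\to\gamma\in(0,1)$, then*
$$\liminf_{n\to\infty}\ \liminf_{t\to0}\ \frac{\mathcal E_P(\widehat\beta_\lambda)}{\mathcal E_P(\widehat\beta^{\rm mix})}\ge\frac{(1+\gamma)(2-\gamma)}{2(1-\gamma)^2}.$$

The right side exceeds one, equals $4.5$ at $\gamma=1/2$, and diverges as $\gamma\to1$.

## 4 Groupwise Estimation Errors

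FJU show that the bias of OLS shifts expected error from one group to another through a signed cross term. The mixing estimator is unbiased, so that term vanishes. The weighted cost borne by group $g$ is therefore
$$\Delta_g:=\lambda_g\mathbb E\big[\mathcal R_g(\widehat\beta^{\rm mix})-\mathcal R_g(\beta_\lambda)\big]=\lambda_g\mathbb E\|\widehat\beta^{\rm mix}-\beta_\lambda\|_{\Sigma_g}^2.$$
By Proposition 1, under Gaussian noise no unbiased estimator imposes a smaller cost on any group. Define
$$A_g=\lambda_g\Sigma_\lambda^{-1/2}\Sigma_g\Sigma_\lambda^{-1/2},\qquad \psi_g=\operatorname{Tr}\big(A_g\Sigma_\lambda^{-1/2}\Gamma\Sigma_\lambda^{-1/2}\big),\qquad M_{gh}=\frac{\operatorname{Tr}(A_gA_h)}{n_h}.$$

**Theorem 5.** *If $P\in\mathcal P$ and $m\ge d+9$, then*
$$\big\|\Delta-(I-M)^{-1}\psi\big\|_1\le\frac{84}m\Big(\frac m{m-d-8}\Big)^4\Psi.$$

The vector $\psi$ divides the first-order cost $\Psi$ among the groups. The relation $\Delta\approx\psi+M\Delta$ describes a feedback. Estimation error in group $h$ acts as extra noise in that group's sample, and $M_{gh}$ measures how much of it reaches group $g$. The transfer is largest when group $h$ is poorly sampled and the two groups vary in the same directions.

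## 5 Conclusion

For centered Gaussian covariates, the cost of implementing a fairness–accuracy tradeoff has an explicit value. One estimator attains it without knowledge of the covariances, whatever their shape. OLS matches it when every sample is much larger than $d$, but can lose substantially otherwise.

Two questions remain open. The mixing identity uses centered Gaussian covariates, and for other designs we prove only Theorem 4. Also, when $d/m$ tends to a positive limit, we determine the global minimax risk and the best unbiased risk at each distribution. The local minimax risk over all estimators is then determined only up to a constant factor.

## Appendix A: Proofs

### A.1 Auxiliary results

We use three published facts. Here $W,W_1,W_2$ are independent $d\times d$ Wishart matrices with $n$ degrees of freedom and identity scale.

**(F1)** (Muirhead, 1982; von Rosen, 1988.) We have $\mathbb EW^2=n(n+d+1)I$, and
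$$\mathbb EW^{-1}=\frac{I}{n-d-1}\quad(n\ge d+2),\qquad \mathbb EW^{-2}=\frac{(n-1)I}{(n-d)(n-d-1)(n-d-3)}\quad(n\ge d+4).$$
For $n\le d+1$ we have $\mathbb E\operatorname{Tr}W^{-1}=\infty$, where the trace is infinite for singular $W$.

**(F2)** (Muirhead, 1982, Theorem 3.3.1.) Let $n\ge d$, and let $Z$ have density proportional to $\det(Z(I-Z))^{(n-d-1)/2}$ on $0\prec Z\prec I$. The eigenvalues of $Z$ are distributed as those of $(W_1+W_2)^{-1}W_1$.

**(F3)** (Mourtada, 2022, Corollary 4.) Let $\bar\Sigma$ be the sample second-moment matrix of $n$ independent copies of an isotropic vector satisfying the first condition in (3). If $q\ge1$ and $n\ge\alpha^{-1}\max\{6d,12q\}$, then $\mathbb E\|\bar\Sigma^{-1}\|^q\le2(C')^q$, where $C'$ depends only on $(C_0,\alpha)$. Gaussian vectors satisfy the condition with $C_0=\alpha=1$.

**Invariant polynomials.** Let $p=d+1$. Consider real polynomials in the entries of $z=(z_1,\dots,z_K)$, where $z_g\in\mathbb R^{n_g\times p}$. Give them the Fischer inner product
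$$\langle z^\nu,z^{\nu'}\rangle=\nu!\,\mathbf 1\{\nu=\nu'\}.$$
For vector- or matrix-valued polynomials we sum over components. We write $|\cdot|$ for the associated norm.

Multiplication by a variable is adjoint to differentiation in that variable. By Euler's identity, a homogeneous $U$ of degree $j$ therefore satisfies
$$\sum_x|\partial_xU|^2=j|U|^2, \tag{4}$$
where $x$ ranges over all variables. The inner product of two quadratic forms equals their covariance under the standard Gaussian law.

Call $U$ *invariant* if it is unchanged when each $z_g$ is multiplied on the left by an orthogonal matrix. For positive semidefinite $p\times p$ matrices $\Theta=(\Theta_g)$, define the *symbol*
$$[U](\Theta)=\mathbb E\,U(\zeta),$$
where the rows of $\zeta$ are independent and those of $\zeta_g$ are $N(0,\Theta_g)$. If $U$ is homogeneous of degree $2k$, then $[U]$ is a homogeneous polynomial of degree $k$.

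**Lemma A.1.** *An invariant polynomial is determined by its symbol.*

*Proof.* An invariant function depends only on the Gram matrices $z_g^\top z_g$. These form a complete statistic for the exponential family indexed by positive definite $\Theta$. Hence $[U]=0$ forces $U=0$ almost everywhere, and so identically. ∎

Let $\mathcal H_k$ be the space of invariant, $\mathbb R^p$-valued, homogeneous polynomials of degree $2k$.

**Lemma A.2.** *Suppose $n_g\ge p+1$. There are linear maps $L_g:\mathcal H_k\to\mathcal H_k$ and $T_g:\mathcal H_k\to\mathcal H_{k+1}$ such that $|L_gU|\le2k|U|$ and*
$$z_g^\top z_gU=T_g(n_g+L_g)U,\qquad [T_gU]=\Theta_g[U],\qquad |T_gU|^2\le\frac{p+1+2k}{n_g+2k}|U|^2.$$

*Proof.* Drop the subscript $g$, and let $\partial_{ij}$ differentiate in the entry $z_{ij}$ of $z_g$. Define
$$(LU)_j=\sum_{i,l}z_{il}\,\partial_{ij}U_l.$$
Each operator $\sum_iz_{il}\partial_{ij}$ preserves degree and commutes with row rotations, so $L$ preserves $\mathcal H_k$. The form
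$$\langle V,LU\rangle=\sum_{i,j,l}\langle\partial_{il}V_j,\partial_{ij}U_l\rangle$$
is symmetric in $U$ and $V$. By Cauchy–Schwarz and (4), its absolute value is at most $2k|U||V|$. Thus $L$ is self-adjoint with norm at most $2k$.

The product rule gives
$$\sum_i\partial_{ij}(zU)_i=\big((n+L)U\big)_j. \tag{5}$$
Taking adjoints, $\langle zV,zU\rangle=\langle V,(n+L)U\rangle$. A generic $z$ has full column rank, so $zU\ne0$ whenever $U\ne0$. Hence $n+L$ is positive definite, and we can define
$$TU=z^\top z\,(n+L)^{-1}U.$$
Gaussian integration by parts and (5) give $[z^\top zU]=\Theta\,[(n+L)U]$. Therefore $[TU]=\Theta[U]$.

It remains to bound the norm. Invariance under rotations of rows $i$ and $i'$ gives $\sum_jz_{ij}\partial_{i'j}U=\sum_jz_{i'j}\partial_{ij}U$. Consequently,
$$\sum_j\partial_{i'j}(z^\top zU)_j=(p+1)(zU)_{i'}+\sum_{i,l}z_{il}\sum_jz_{ij}\partial_{i'j}U_l=\big(z(p+1+L)U\big)_{i'}.$$
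Taking adjoints again,
$$|z^\top zU|^2=\langle zU,z(p+1+L)U\rangle=\langle U,(n+L)(p+1+L)U\rangle.$$
It follows that $|TU|^2=\langle U,(p+1+L)(n+L)^{-1}U\rangle$. The eigenvalues of $L$ lie in $(-n,2k]$. On this interval $(p+1+x)/(n+x)$ is nondecreasing, because $n\ge p+1$. This gives the bound. ∎

The last lemma is a classical Bochner-type identity. For a density $\mu$ and a vector field $v$, write $\operatorname{div}_\mu v=\operatorname{div}(\mu v)/\mu$.

**Lemma A.3.** *Let $\mu=e^{-V}=h^a$ be a probability density on a bounded open convex set. Suppose $a\ge3$ and $h$ is a polynomial that is positive on the set and zero on its boundary. If $v$ is smooth near the closure of the set, then*
$$\mathbb E_\mu(\operatorname{div}_\mu v)^2=\mathbb E_\mu\big[\nabla^2V(v,v)+\operatorname{Tr}\big((\nabla v)^2\big)\big].$$

*Proof.* We have $\partial_i\operatorname{div}_\mu v=\operatorname{div}_\mu(\partial_iv)-(\nabla^2V\,v)_i$. Integration by parts gives
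$$\mathbb E(\operatorname{div}_\mu v)^2=-\sum_i\mathbb E[v_i\,\partial_i\operatorname{div}_\mu v]=\mathbb E\,\nabla^2V(v,v)-\sum_i\mathbb E[v_i\operatorname{div}_\mu(\partial_iv)].$$
A second integration by parts turns the last term, with its sign, into $\sum_{i,j}\mathbb E[\partial_jv_i\,\partial_iv_j]$. All boundary terms vanish because $a\ge3$. ∎

### A.2 Proofs from Section 3

#### Proof of Proposition 1

Suppose first that the noise is Gaussian, and condition on $O$. The rows $(x,y)$ of the mixed sample are independent, centered and Gaussian, with
$$\mathbb Exx^\top=\Sigma_\lambda,\qquad \mathbb Exy=\Sigma_\lambda\beta_\lambda,\qquad \mathbb E(y-x^\top\beta_\lambda)^2=\mathcal R_\lambda(\beta_\lambda).$$
Thus $y-x^\top\beta_\lambda$ is independent of $x$. By (F1), $\widehat\beta^O$ has mean $\beta_\lambda$ and covariance $\mathcal R_\lambda(\beta_\lambda)\Sigma_\lambda^{-1}/(m-d-1)$.

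Also by (F1), the pseudoinverse of $\mathbf X^O$ is square integrable. By Fubini's theorem, the average over $O$ exists for almost every design. Jensen's inequality gives the risk bound.

Both estimators are linear in the responses, with square-integrable coefficients that depend only on the design and, for $\widehat\beta^O$, on $O$. Their first two moments therefore depend on the noise only through its first two conditional moments. This extends the conclusions to all of $\mathcal P$.

Finally, $\widehat\beta^{\rm mix}$ is unchanged when the rows of any $(\mathbf X_g,\mathbf Y_g)$ are rotated. It is thus a function of the Gram matrices, which are complete and sufficient under Gaussian noise. The Lehmann–Scheffé theorem gives the last claim. ∎

#### Proof of Theorem 1

**Normalization.** By Proposition 1 we may take the noise to be Gaussian. The estimator is equivariant under invertible linear maps of $X$ and under $Y\mapsto Y-X^\top\beta$. We may therefore assume $\Sigma_\lambda=I$ and $\beta_\lambda=0$.

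In group $g$, write $\sqrt{\lambda_g}X=J_gx$ and $\sqrt{\lambda_g}Y=\omega_g^\top x$, where $x\sim N(0,I_p)$, $J_g\in\mathbb R^{d\times p}$ and $\omega_g\in\mathbb R^p$. Stack the copies of $x$ as the rows of $z_g$. Then
$$J_gJ_g^\top=A_g,\qquad \sum_gJ_gJ_g^\top=I,\qquad \sum_gJ_g\omega_g=0.$$
In particular, for all vectors $u_g$ and $u$,
$$\Big\|\sum_gJ_gu_g\Big\|^2\le\sum_g\|u_g\|^2,\qquad \sum_g\|J_g^\top u\|^2=\|u\|^2. \tag{6}$$
The same relations hold for polynomials in the Fischer norm, coefficient by coefficient.

**Hermite expansion.** Expand $\widehat\beta^{\rm mix}=\sum_\nu c_\nu\mathrm{He}_\nu(z)$ in $L^2$, using the monic Hermite polynomials. The map $\mathrm{He}_\nu\mapsto z^\nu$ is an isometry for the Fischer norm. It commutes with rotations, since it is Gaussian smoothing:
$$\mathbb E\,\mathrm{He}_\nu(z+u)=u^\nu. \tag{7}$$
The estimator is invariant, hence even, so only even degrees occur. The polynomials $U_k=\sum_{|\nu|=2k}c_\nu z^\nu$ are invariant, and for every $F\succeq0$,
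$$\mathbb E\|\widehat\beta^{\rm mix}\|_{F}^2=\sum_{k\ge0}|F^{1/2}U_k|^2. \tag{8}$$
In (8), $\|\cdot\|_F$ is the vector norm weighted by $F$.

**A recursion.** Take $0\preceq\Theta_g\prec I$, and let $\mathbb E_\Theta$ denote expectation when the rows of $z_g$ are $N(0,I+\Theta_g)$. This is another model in $\mathcal P$, so unbiasedness gives
$$\mathbb E_\Theta\widehat\beta^{\rm mix}=\Big(I+\sum_gJ_g\Theta_gJ_g^\top\Big)^{-1}\sum_gJ_g\Theta_g\omega_g.$$
The likelihood ratio of this model is square integrable, because $I+\Theta_g\prec2I$. We may therefore integrate the Hermite expansion degree by degree. By (7), the left side equals $\sum_k[U_k](\Theta)$.

Replace $\Theta$ by $t\Theta$ and compare powers of $t\in[0,1]$. This gives $U_0=0$ and
$$[U_1]=\sum_gJ_g\Theta_g\omega_g,\qquad [U_{k+1}]=-\sum_gJ_g\Theta_gJ_g^\top[U_k]\quad(k\ge1).$$
These polynomial identities hold on an open set, and hence for all $\Theta$. Lemmas A.1 and A.2 now give
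$$U_1=\sum_g\frac1{n_g}J_gz_g^\top z_g\omega_g,\qquad U_{k+1}=-\sum_gJ_gT_gJ_g^\top U_k. \tag{9}$$

**Summation.** Let $a_k=|U_k|^2$. As a function of the data, $U_1$ is the score $\xi$ of (2). Hence $a_1=\operatorname{Tr}\Gamma=\Psi$, and (8) gives the lower bound.

By (6), (9) and Lemma A.2,
$$(m+2k)\,a_{k+1}\le(d+2+2k)\,a_k\qquad(k\ge1). \tag{10}$$
Sum over $k\le N$ and discard the term in $a_{N+1}$ on the left:
$$\sum_{k\le N}(m+2k-2)a_k-ma_1\le\sum_{k\le N}(d+2+2k)a_k.$$
Thus $(m-d-4)\sum_{k\le N}a_k\le m\Psi$. Let $N\to\infty$ and use (8) with $F=I$. ∎

#### Proof of Theorem 2

Change coordinates so that $\sum_g\lambda_g\Sigma_g^0=I$. Throughout $\mathcal N$ we then have $\frac12I\preceq\Sigma_\lambda\preceq\frac32I$, and
$$\sum_g\frac{\lambda_g^2\sigma_g^2}{n_g}\operatorname{Tr}\Sigma_g^0\lesssim\mathcal V,\qquad \sum_g\frac{\lambda_g^2}{n_g}\operatorname{Tr}(\Sigma_g^0)\,\|\delta_g\|_{\Sigma_g^0}^2\lesssim\mathcal B. \tag{11}$$

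**The prior.** Use the coordinates $\theta=(\Omega_g,\beta_g)_g$, where $\Omega_g=\Sigma_g^{-1}$. Set
$$\Omega_g=(\Sigma_g^0)^{-1/2}\Big(I+\frac\epsilon2H_g\Big)(\Sigma_g^0)^{-1/2},\qquad \beta_g=\beta_g^0+\frac{\tau_g}{\sqrt d}(\Sigma_g^0)^{-1/2}y_g,$$
with all $H_g$ and $y_g$ independent. The coordinates of $y_g$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. The symmetric matrix $H_g$ has density proportional to $\det(I-H^2)^a$ on $\|H\|<1$, where $a=(23d-1)/2$. This prior is supported in $\mathcal N$. Call its density $\mu$. Expectations below are over both the prior and the data.

Put $\kappa_g=\|(I+H_g)^{-1}\|^2+\|(I-H_g)^{-1}\|^2$. Apply (F2) with $n=24d$ to $Z=(I\pm H_g)/2$. Each norm in $\kappa_g$ is then stochastically at most $(1+\|W_1^{-1}\|\|W_2\|)/2$. By (F3) with $q=2$ and the standard bound $\mathbb E\|W_2\|^2\lesssim n^2$,
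$$\mathbb E\kappa_g\le C. \tag{12}$$

**An information inequality.** For $u\in\mathbb R^d$, let $v_u$ be the vector field on the parameter space given by
$$\dot\Omega_g=-\frac{\lambda_g}{n_g}\big(u\delta_g^\top+\delta_gu^\top\big),\qquad \dot\beta_g=\frac{\lambda_g\sigma_g^2}{n_g}u.$$
In any direction, the derivatives of the log-likelihood and of the target are
$$\sum_g\Big[\frac{n_g}2\operatorname{Tr}\big(\dot\Omega_g(\Sigma_g-\widehat\Sigma_g)\big)+\frac{\dot\beta_g^\top\mathbf X_g^\top\boldsymbol\varepsilon_g}{\sigma_g^2}\Big],\qquad 
\dot\beta_\lambda=\Sigma_\lambda^{-1}\sum_g\lambda_g\Sigma_g\big(\dot\beta_g-\dot\Omega_g\Sigma_g\delta_g\big). \tag{13}$$
Along $v_u$, these equal $u^\top\xi$ and $\Sigma_\lambda^{-1}\Gamma u$ respectively.

Define $D(\theta)\in\mathbb R^d$ by $u^\top D=\operatorname{div}_\mu v_u$. Take any estimator with finite Bayes risk. For each $j$, integrate its $j$th error coordinate by parts in $\theta$ along $v_{e_j}$, and sum over $j$. There is no boundary term, since $\mu$ vanishes on the boundary of its compact support. We obtain
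$$\mathbb E\big[(\widehat\beta-\beta_\lambda)^\top(\xi+D)\big]=\mathbb E\operatorname{Tr}(\Sigma_\lambda^{-1}\Gamma)=\mathbb E\Psi.$$
Since $\mathbb E[\xi\mid\theta]=0$, Cauchy–Schwarz gives
$$(\mathbb E\Psi)^2\le\mathbb E\,\mathcal E_P(\widehat\beta)\cdot\big(\mathbb E\Psi+2\,\mathbb E\|D\|^2\big). \tag{14}$$
Split $D=D^\beta+D^\Omega$ according to the two sets of coordinates.

**The coefficient part.** The vector $D^\beta=\sum_g(\lambda_g\sigma_g^2/n_g)\nabla_{\beta_g}\log\mu$ is a sum of independent centered vectors. By (11),
$$\mathbb E\|D^\beta\|^2=\sum_g\frac{\lambda_g^2\sigma_g^4}{n_g^2}\,\frac{\pi^2d}{\tau_g^2}\operatorname{Tr}\Sigma_g^0\lesssim\max_g\frac{\sigma_g^2d}{n_g\tau_g^2}\;\mathbb E\mathcal V. \tag{15}$$

**The covariance part.** Condition on the $\beta_g$. Apply Lemma A.3 to the $\Omega$-component of each $v_{e_j}$, and sum over $j$. We bound the two resulting terms separately.

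In a direction $\dot H_g$, the Hessian of $-a\log\det(I-H_g^2)$ is at most $a\kappa_g\|\dot H_g\|_F^2$. Along $v_u$,
$$\|\dot H_g\|_F\le\frac{4\lambda_g}{\epsilon n_g}\|u\|_{\Sigma_g^0}\|\delta_g\|_{\Sigma_g^0}.$$
The Hessian terms therefore sum to at most
$$\frac{16a}{\epsilon^2}\sum_g\frac{\lambda_g^2}{n_g^2}\operatorname{Tr}(\Sigma_g^0)\,\mathbb E\big[\kappa_g\|\delta_g\|_{\Sigma_g^0}^2\big]. \tag{16}$$

To separate the two factors in the expectation, replace $H_g$ alone by an independent copy, and mark the new quantities with a prime. The first-order conditions for the two targets give
$$\delta_g-\delta_g'=-\lambda_g\Sigma_\lambda^{-1}(\Sigma_g-\Sigma_g')\delta_g'.$$
We have $\lambda_g\Sigma_g^0\preceq2\Sigma_\lambda$ and $-\Sigma_g^0\preceq\Sigma_g-\Sigma_g'\preceq\Sigma_g^0$. Hence $\|\delta_g\|_{\Sigma_g^0}\le3\|\delta_g'\|_{\Sigma_g^0}$. The vector $\delta_g'$ is independent of $\kappa_g$ and has the same law as $\delta_g$. By (11) and (12), the sum (16) is at most $Cd\,\mathbb E\mathcal B/(m\epsilon^2)$.

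For the Jacobian term, observe that $v_u$ depends on $\Omega$ only through $\beta_\lambda$. Its Jacobian thus factors through $\mathbb R^d$. By (13) and cyclicity of the trace, $\operatorname{Tr}((\nabla v_u)^2)=\operatorname{Tr}(N_u^2)$, where
$$N_ux=-\Sigma_\lambda^{-1}\sum_g\frac1{n_g}G_g(ux^\top+xu^\top)G_g\delta_g,\qquad G_g=\lambda_g\Sigma_g.$$
Let $t_{ijl}=\sum_gn_g^{-1}(G_g)_{ij}(G_g\delta_g)_l$. Then $(\Sigma_\lambda N_{e_j})_{il}=-t_{ijl}-t_{ilj}$, so
$$\sum_j\operatorname{Tr}(N_{e_j}^2)\le\sum_j\|N_{e_j}\|_F^2\le16\sum_{i,j,l}t_{ijl}^2.$$
For each $(i,j)$, use $\|\sum_gG_gx_g\|^2\le\|\Sigma_\lambda\|\sum_g\|x_g\|_{G_g}^2$ with $x_g=n_g^{-1}(G_g)_{ij}\delta_g$. This gives
$$\sum_{i,j,l}t_{ijl}^2\le\frac32\sum_g\frac{\operatorname{Tr}(G_g^2)}{n_g^2}\|\delta_g\|_{G_g}^2\lesssim\frac{\mathcal B}m.$$
Together the two terms give
$$\mathbb E\|D^\Omega\|^2\lesssim\frac d{m\epsilon^2}\,\mathbb E\mathcal B. \tag{17}$$

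**Conclusion.** The supremum of $\mathcal E_P/\Psi$ over $\mathcal N$ is at least $\mathbb E\,\mathcal E_P/\mathbb E\Psi$. Substituting (15) and (17) into (14) proves the first claim.

For the second claim, fix $\beta_g=\beta_g^0$ and use only the $\Omega$-component of $v_u$. The noise terms then disappear from $\xi$ and $\Gamma$. So (14) holds with $\mathcal B$ in place of $\Psi$ and with $D=D^\Omega$, and (17) completes the proof. ∎

#### Proof of Theorem 3

**Upper bounds.** These are Proposition 1 and Theorem 1.

**Lower bounds.** Label the groups so that $n_1=m$. Fix $R'\in(0,R)$, $B>0$ and $t>0$. Take Gaussian noise and
$$\Sigma_1=I,\quad \lambda_1\sigma_1^2=R',\quad \|\beta_1\|\le B;\qquad \Sigma_g=tI,\quad \beta_g=0,\quad \sigma_g^2=t\quad(g\ne1).$$
Comparing $\beta_\lambda$ with $\beta_1$ gives $\sum_g\lambda_g\|\delta_g\|_{\Sigma_g}^2\le tB^2$. Hence these models lie in $\mathcal P(R)$ for small $t$, and they satisfy
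$$\Psi\le\frac{d(R'+t)+(d+1)tB^2}m. \tag{18}$$

With $c=\lambda_1/(\lambda_1+(1-\lambda_1)t)$, we have $\beta_\lambda=c\beta_1$, and the loss equals $\lambda_1c\,\|\widehat\beta/c-\beta_1\|^2$. Only the first sample carries information about $\beta_1$.

Take the prior $\beta_1=By/\sqrt d$, with $y$ as in the previous proof. The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes error matrix below by the inverse of the sum of the data and prior information matrices. Applied conditionally on $\mathbf X_1$, it shows that every estimator has Bayes risk at least
$$cR'\;\mathbb E\operatorname{Tr}\Big(\mathbf X_1^\top\mathbf X_1+\frac{\pi^2d\sigma_1^2}{B^2}I\Big)^{-1}.$$

Let $t\to0$, then $B\to\infty$, then $R'\to R$. By monotone convergence and (F1), the bound tends to $Rd/(m-d-1)$, or to infinity if $m\le d+1$. Dividing by (18) before taking the same limits gives the lower bound $m/(m-d-1)$ for the ratio. ∎

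#### Proof of Corollary 1

Put $S_g=\Sigma_g/\rho_g^2$, $S=w_rS_r+w_bS_b$ and $u=(\beta_r-\beta_b)/B$. Then $\delta_r=w_bBS^{-1}S_bu$ and $\delta_b=-w_rBS^{-1}S_ru$. It follows that
$$\mathcal V=\sum_g\frac{\lambda_gw_g\sigma_g^2d}{n_g}\,\phi_g,\qquad \mathcal B=\sum_g\frac{\rho_\lambda^2w_r^2w_b^2B^2d}{n_g}\,\chi_g, \tag{19}$$
where
$$\phi_g=\frac{\operatorname{Tr}(S^{-1}S_g)}d,\qquad \chi_r=\phi_r\|S^{-1}S_bu\|_{S_r}^2+\frac1d\|S_rS^{-1}S_bu\|_{S^{-1}}^2,$$
and $\chi_b$ is defined symmetrically.

**Part (a).** Under (1), we have $\chi_g\asymp\|u\|^2$ and $\|\cdot\|_{\Sigma_g}^2\asymp(\rho_g^2/\rho_\lambda^2)\|\cdot\|_{\Sigma_\lambda}^2$. The case $\beta_r=\beta_b$ is trivial. Otherwise, the lower bound follows from the second claim of Theorem 2 with $\Sigma_g^0=\rho_g^2I$ and $\epsilon=1/2$.

For the upper bound when $m\ge2d+8$, apply the mixing estimator to the noiseless responses $\mathbf X_g\beta_g$. Its excess risk is at most $2\mathcal B$, by letting $\sigma_g\to0$ in Theorem 1.

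When $m<2d+8$, we have $d/m\ge1/10$. Output the coefficient of the group with the larger $w_g$. Its distance from $\beta_\lambda$ is at most $3\min\{w_r,w_b\}\|\beta_r-\beta_b\|\le6w_rw_b\|\beta_r-\beta_b\|$, which suffices.

**Part (b).** The upper bound follows from Theorem 1. For the lower bound, let $(\Sigma_g^*,\beta_g^*)$ attain $\bar\Psi$, and put $\epsilon=\eta^{1/3}\le1/3$. Apply Theorem 2 with
$$\Sigma_g^0=(1-3\epsilon)\Sigma_g^*+3\epsilon\rho_g^2I,\qquad \beta_g^0=(1-\epsilon)\beta_g^*,\qquad \tau_g=\epsilon B\rho_g/\sqrt2.$$
Then $\mathcal N\subset\mathcal P_{\rm Gauss}$. On $\mathcal N$, the quantities $S_g$ and $u$ are within $O(\epsilon)$ of their starred values.

The functions $\phi_g$ and $\chi_g$ have universal Lipschitz constants on the parameter set, in the operator and Euclidean norms. They are all at least one when $S_r=S_b=I$ and $\|u\|=1$, so the four coefficients in (19) sum to at most $\bar\Psi$. Hence $\Psi\ge(1-C\epsilon)\bar\Psi$ on $\mathcal N$. The factor in Theorem 2 is at least $(1+C\eta/\epsilon^2)^{-1}=(1+C\epsilon)^{-1}$, which proves the claim. ∎

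#### Proof of Theorem 4

In this proof, constants may depend on $(C_0,\alpha,K_0)$. Normalize so that $\Sigma_\lambda=I$, and put $\widehat\Sigma_\lambda=\sum_g\lambda_g\widehat\Sigma_g$. Then
$$\widehat\beta_\lambda-\beta_\lambda-\xi=\widehat\Sigma_\lambda^{-1}(I-\widehat\Sigma_\lambda)\,\xi. \tag{20}$$
We bound the three factors on the right.

**The score.** Let $Z$ be the conditional expectation of $\|\xi\|^2$ given the design. By (2),
$$Z=\Big\|\sum_g\lambda_g(\widehat\Sigma_g-\Sigma_g)\delta_g\Big\|^2+\sum_g\frac{\lambda_g^2\sigma_g^2}{n_g}\operatorname{Tr}\widehat\Sigma_g.$$
For independent centered vectors $x_i$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_ix_i\Big\|^4\le3\Big(\sum_i(\mathbb E\|x_i\|^4)^{1/2}\Big)^2.$$
By (3), we have $(\mathbb E_g\|X\|^8)^{1/4}\lesssim\operatorname{Tr}\Sigma_g$ and $(\mathbb E_g(X^\top\delta_g)^8)^{1/4}\lesssim\|\delta_g\|_{\Sigma_g}^2$. Hence $\|Z\|_{L^2}\lesssim\Psi$. In particular, $\Psi'=\mathbb EZ\lesssim\Psi$.

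**The covariance error.** For a unit vector $u$, the quantity $u^\top(\widehat\Sigma_\lambda-I)u$ is a weighted sum of independent centered sub-exponential variables. The weights $u^\top A_gu/n_g$ are at most $1/m$ and sum to one over all observations. Bernstein's inequality and a $1/4$-net give
$$\mathbb P\big(\|\widehat\Sigma_\lambda-I\|>t\big)\le2\cdot9^d\,e^{-cm\min\{t,t^2\}}.$$
Integrating, $(\mathbb E\|\widehat\Sigma_\lambda-I\|^8)^{1/4}\lesssim d/m$.

**The inverse.** Let $\bar\Sigma_g=\Sigma_g^{-1/2}\widehat\Sigma_g\Sigma_g^{-1/2}$ and $q=\max\{d,8\}$. For a unit vector $u$, Jensen's inequality gives
$$(u^\top\widehat\Sigma_\lambda u)^{-q}\le\sum_g(u^\top A_gu)\|\bar\Sigma_g^{-1}\|^q\le\sum_gd_g\|\bar\Sigma_g^{-1}\|^q.$$
By (F3), $\mathbb E\|\widehat\Sigma_\lambda^{-1}\|^q\le2d(C')^q$. Hence $\mathbb E\|\widehat\Sigma_\lambda^{-1}\|^8\lesssim1$.

Condition on the design and apply Hölder's inequality with exponents $(4,4,2)$. The expected squared norm of (20) is then $O(\Psi d/m)$. The triangle inequality in $L^2$ finishes the proof. ∎

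#### Proof of Proposition 2

Let $u=\beta_r-\beta_b$. Given the design, the mean of $\widehat\beta_\lambda-\beta_\lambda$ is $t(\widehat\Sigma_\lambda^{-1}\widehat\Sigma_r-I)u$. By Jensen's inequality, Fatou's lemma and (F1),
$$\liminf_{t\to0}\frac{\mathcal E_P(\widehat\beta_\lambda)}{t^2}\ge\mathbb E\|(\widehat\Sigma_b^{-1}\widehat\Sigma_r-I)u\|^2=\frac{n(n-1)(n+d+1)}{(n-d)(n-d-1)(n-d-3)}-\frac{2n}{n-d-1}+1.$$
The right side tends to $\gamma(1+\gamma)(2-\gamma)/(1-\gamma)^3$.

In this model, $\mathcal B=2t^2(1-t)^2(d+1)/n$ and $\mathcal V=O(t^4)$. Theorem 1 therefore gives
$$\limsup_{t\to0}\frac{\mathcal E_P(\widehat\beta^{\rm mix})}{t^2}\le\frac{2(d+1)}{n-d-4}\longrightarrow\frac{2\gamma}{1-\gamma}.$$
Dividing the two bounds proves the claim. ∎

### A.3 Proofs from Section 4

#### Proof of Theorem 5

Keep the normalization and notation of the proof of Theorem 1. We first show that, for $0\preceq F\preceq I$ and $k\ge1$,
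$$|F^{1/2}U_{k+1}|^2=\sum_h\frac{\operatorname{Tr}(FA_h)}{n_h}\,|A_h^{1/2}U_k|^2+r_k,\qquad |r_k|\le\frac{21k^2}m\,a_k. \tag{21}$$

**Reduction to a product.** Let $Q=\sum_hn_h^{-1}F^{1/2}J_hz_h^\top z_hJ_h^\top$, a $d\times d$ matrix of quadratic forms. By (9) and Lemma A.2,
$$QU_k=-F^{1/2}U_{k+1}+F^{1/2}\sum_hn_h^{-1}J_hT_hL_hJ_h^\top U_k.$$
By (6), the last term has norm at most $2k\sqrt{a_k}/m$. Since $a_{k+1}\le a_k$, the quantities $|QU_k|^2$ and $|F^{1/2}U_{k+1}|^2$ differ by at most $8k^2a_k/m$.

**Expansion of the product.** For quadratic forms $f,f'$ and scalar polynomials $u,u'$, adjointness and the Leibniz rule give
$$\langle fu,f'u'\rangle=\langle f,f'\rangle\langle u,u'\rangle+\sum_x\big\langle(\partial_xf')(\partial)u,\,(\partial_xf)(\partial)u'\big\rangle+\big\langle f'(\partial)u,\,f(\partial)u'\big\rangle.$$
Here $f(\partial)$ is the differential operator obtained by substituting derivatives for the variables of $f$. Apply this to
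$$|QU_k|^2=\sum_{j,l,l'}\langle Q_{jl}u_l,Q_{jl'}u_{l'}\rangle,$$
where the $u_l$ are the components of $U_k$. Three sums result.

By the Gaussian fourth-moment formula, the first sum is
$$\sum_h\frac1{n_h}\big\langle U_k,\big(\operatorname{Tr}(FA_h)A_h+A_hFA_h\big)U_k\big\rangle.$$
This is the main term of (21), plus a number between $0$ and $a_k/m$.

By Cauchy–Schwarz, the second sum is at most $\sum_{l,x}|(\partial_xQ)(\partial)u_l|^2$ in absolute value. Let $\nabla_{h,i}$ be the gradient in row $i$ of $z_h$. For each of the $p$ variables $x$ in that row,
$$|(\partial_xQ)(\partial)u_l|\le\frac2{n_h}|\nabla_{h,i}u_l|.$$
By (4), the second sum is at most $8pk\,a_k/m^2\le8k\,a_k/m$.

Likewise, the third sum is at most $\sum_l|Q(\partial)u_l|^2$ in absolute value. The block matrix $(J_1,\dots,J_K)$ has operator norm one, so
$$|Q(\partial)u_l|^2\le\sum_h\frac1{n_h^2}\Big|\sum_i\nabla_{h,i}^2u_l\Big|^2\le\frac1m\sum_{h,i}|\nabla_{h,i}^2u_l|^2\le\frac{4k^2}m|u_l|^2.$$
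Here $\nabla_{h,i}^2$ is the Hessian in one row, and the last step uses (4) twice. Adding the four errors proves (21).

**Summation.** Take $F=\sum_{g\in S}A_g$ for a set $S$ of groups, and sum (21) over $k\ge1$. By (8) and $|F^{1/2}U_1|^2=\operatorname{Tr}(F\Gamma)$,
$$\Big|\sum_{g\in S}(\Delta-\psi-M\Delta)_g\Big|\le\frac{21}m\sum_kk^2a_k.$$
Choose $S$ to be the set of positive coordinates, and then the set of negative ones. This gives
$$\|\Delta-\psi-M\Delta\|_1\le\frac{42}m\sum_kk^2a_k.$$

Write $(x)_j$ for the rising factorial. By (10), we have $a_k\le\Psi\,(\frac{d+4}2)_{k-1}/(\frac{m+2}2)_{k-1}$. Also $k^2\le2(3)_{k-1}/(k-1)!$. Since $m>d+8$, Gauss's summation formula gives
$$\sum_kk^2a_k\le2\Psi\;{}_2F_1\Big(3,\frac{d+4}2;\frac{m+2}2;1\Big)=\frac{2\Psi\,m(m-2)(m-4)}{(m-d-4)(m-d-6)(m-d-8)}.$$

Finally, $M$ has nonnegative entries and column sums $d_h/n_h\le d/m$. Hence $(I-M)^{-1}$ has $\ell_1$ operator norm at most $m/(m-d)$. Combining the last three bounds proves the theorem. ∎
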